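# The Exact Worst-Case Complexity of Line Search Filter Methods for Nonlinear Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to a constant factor, how many iterations the standard line search filter method needs in the worst case to find an $\varepsilon$-KKT point of a nonlinear semidefinite program. We assume bounded Lipschitz derivatives, bounded objective values and multipliers, bounded and uniformly positive definite model matrices, and recovery steps no longer than a multiple of the constraint violation. The answer is an explicit function of the two exponents in the switching condition. For every choice of them it is worse than the $O(\varepsilon^{-2})$ bound of a penalty method. For the exponents of Zhu and Zhu it is $\Theta(\varepsilon^{-4}\log(1/\varepsilon))$, and for those recommended by Wächter and Biegler it is $\Theta(\varepsilon^{-310/11})$. The lower bounds hold in two variables, with or without a least-norm second order correction. We also give a modified filter method that needs $O(\varepsilon^{-2})$ iterations and eventually accepts superlinearly convergent steps.

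**Keywords** Nonlinear semidefinite programming, filter method, step size, switching condition, worst-case complexity

**MR(2020) Subject Classification** 90C22, 90C60, 65K05

## 1 Introduction

### 1.1 Motivation

We study the nonlinear semidefinite program

$$\min\ f(x)\quad\text{s.t.}\quad g(x)=0,\quad \mathbf A(x)\preceq0, \tag{1.1}$$

with smooth $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^l$ and $\mathbf A:\mathbb R^n\to S^m$. Its constraint violation is $h(x)=\|g(x)\|+\lambda_1(\mathbf A(x))_+$.

Sequential methods compute a direction $d_k$ at $x_k$ from the quadratic semidefinite subproblem (QSD)

$$\begin{aligned}\min\quad& Df(x_k)^Td+\tfrac12d^TM_kd\\ \text{s.t.}\quad& g(x_k)+Dg(x_k)d=0,\quad \mathbf A(x_k)+D\mathbf A(x_k)d\preceq0 .\end{aligned}\tag{1.2}$$

Correa and Ramírez [4] choose the step size with a penalty function. The filter of Fletcher and Leyffer [7, 8] removes the penalty parameter. It was carried over to (1.1) with a trust region by Gómez and Ramírez [9], and with a line search by Zhu and Zhu [17]. In nonlinear programming, the line search filter method is due to Wächter and Biegler [13, 14]. It underlies the solver IPOPT [15] and continues to be implemented and extended [12, 16].

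These convergence theories are qualitative. They do not say whether giving up the penalty function saves work or costs work. Worst-case bounds are known for penalty-based SQP [5], target-following methods [3] and trust funnel methods [6]. We know of no published bound for the line search filter method.

The answer turns out to depend on the *switching condition*, which decides when a trial step size $t$ must reduce the objective. With $\mu_k=-Df(x_k)^Td_k$, it reads

$$\mu_k>0\quad\text{and}\quad t\mu_k^{\,a}>\delta\,h(x_k)^b,\qquad a\ge1,\ b>1. \tag{1.3}$$

We prove that, under Assumption 4.1, the worst-case number of iterations has the exact order

$$\Psi(\varepsilon)=\begin{cases}\varepsilon^{-2-\frac{4(b-a)}{a+1}}\,\log(1/\varepsilon),& a\le b,\\[4pt] \varepsilon^{-\frac{2(a-1)}{b-1}-\frac{2(a-b)}{b}},& a>b.\end{cases}\tag{1.4}$$

The upper bound (Theorem 4.6) is independent of $n,l,m$. The lower bound (Theorem 5.5) uses one equality constraint in $\mathbb R^2$, with data that depend on $\varepsilon$ but satisfy the assumptions uniformly. Some cases are listed below.

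| Exponents | Origin | Worst case |
|---|---|---|
| $a=b$ | best choice in (1.4) | $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ |
| $a=1,\ b=2$ | [17] | $\Theta(\varepsilon^{-4}\log(1/\varepsilon))$ |
| $a>2b$ | required by the local theory [14] | $\Theta(\varepsilon^{-E})$ with $E>6$ |
| $a=2.3,\ b=1.1$ | [15] | $\Theta(\varepsilon^{-310/11})$, where $310/11\approx28.2$ |

These results concern Algorithm 3.1, which is the method of [13, 14] written for (1.1). They do not cover the further heuristics of the IPOPT software. The algorithm of [17] differs from Algorithm 3.1 in several details, and Proposition 5.6 gives an $\Omega(\varepsilon^{-4})$ bound for it exactly as published. Finally, Theorem 4.7 shows that a modified filter method attains $O(\varepsilon^{-2})$ and has no Maratos effect.

Our count of filter entries is a quantitative form of the arguments in [8] and [17, Lemma 4.2]. The idea of building slow examples by interpolation comes from Cartis, Gould and Toint [2].

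### 1.2 Notations

$S^m$ is the space of real symmetric matrices of order $m$, with the spectral norm, and $\lambda_1$ is the largest eigenvalue. Vectors carry the Euclidean norm, and $r_+=\max\{r,0\}$. We write

$$f_k=f(x_k),\quad h_k=h(x_k),\quad u_k=\|d_k\|^2,\quad \kappa=\max\Big\{1,\frac{a-1}{b-1}\Big\},\quad \omega=\frac{2b+1-a}{a+1}.$$

The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. In Section 4 they depend only on the parameters of the algorithm and the constant $L$ of Assumption 4.1. In Section 5 they depend only on the parameters.

## 2 Filter

Fix $a\ge1$, $b>1$, $\delta,h_{\max}>0$, $\beta,\gamma\in(0,1)$, $\gamma_0\in(0,1]$ and $\eta\in(0,\frac12)$.

**Definition 2.1** *A filter is a finite set of pairs $(h_j,f_j)$, called entries. A point $x$ is acceptable to the pair $(h_j,f_j)$ if*

$$h(x)<\beta h_j\quad\text{or}\quad f(x)<f_j-\gamma h_j. \tag{2.1}$$

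*It is acceptable to the filter if $h(x)<h_{\max}$ and it is acceptable to every entry.*

**Definition 2.2** *Let the trial point $x$, belonging to the step size $t$, be acceptable to the filter. It passes the $f$-test if (1.3) holds and*

$$f(x)\le f_k-\eta t\mu_k. \tag{2.2}$$

*It passes the $h$-test if (1.3) fails and $x$ is acceptable to $(h_k,f_k)$.*

## 3 QSD Filter Algorithms

The smallest step size allowed is

$$t_k^{\min}=\gamma_0\begin{cases}\min\{1-\beta,\ \gamma h_k/\mu_k,\ \delta h_k^b/\mu_k^a\},&\mu_k>0,\\ 1-\beta,&\text{otherwise.}\end{cases}$$

**Algorithm 3.1**

(S.0) Take $x_0$ with $h(x_0)<h_{\max}$, a tolerance $\varepsilon\in(0,\frac12]$ and the empty filter. Set $k:=0$.

(S.1) Solve (1.2). If it is inconsistent, or its solution is discarded as unreliable, go to (S.5). If $\|d_k\|\le\varepsilon$ and $h_k\le\varepsilon^2$, stop. Otherwise set $t:=1$.

(S.2) If $t<t_k^{\min}$, go to (S.5).

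(S.3) Test $x=x_k+td_k$. If $t=1$ and neither test is passed, optionally test one corrected point $x=x_k+d_k+\tilde d_k$. If no test has been passed, set $t:=t/2$ and go to (S.2).

(S.4) Set $x_{k+1}:=x$ and $t_k:=t$. If $x$ passed the $h$-test, add $(h_k,f_k)$ to the filter. Go to (S.6).

(S.5) (Recovery) Add $(h_k,f_k)$ to the filter and find a point $x_{k+1}$ acceptable to the new filter.

(S.6) Set $k:=k+1$ and go to (S.1).

An iteration is *$f$-type* if its step passes the $f$-test, and *$h$-type* if it adds an entry. Every iterate is acceptable to the current filter.

The second algorithm removes the causes of slowness found below. Its rule (iii) adapts a device of Grippo, Lampariello and Lucidi [10].

**Algorithm 3.2** This is Algorithm 3.1 with three changes.

(i) Take $a=b$.

(ii) In (2.1), replace $\gamma h_j$ by $\gamma\sqrt{h_j}$.

(iii) Keep a number $\xi$, initially $1$. At the end of (S.1), if $\|d_k\|\le\xi$ and $h(x_k+d_k)<h_{\max}$, take a *free step*: set $x_{k+1}:=x_k+d_k$, delete the entries to which $x_{k+1}$ is not acceptable, halve $\xi$ and go to (S.6).

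## 4 Convergence Analysis

**Assumption 4.1** There is a constant $L\ge1$ with the following properties.

(A.1) On a convex set containing all iterates and trial points, $Df$, $Dg$ and $D\mathbf A$ are bounded by $L$ and are $L$-Lipschitz.

(A.2) $|f_k|\le L$ for all $k$.

(A.3) $L^{-1}I\preceq M_k\preceq LI$ for all $k$.

(A.4) Step (S.1) goes to (S.5) only if $h_k>1/L$. Whenever it does not, $d_k$ has KKT multipliers $(\lambda_k,Z_k)$ in (1.2) with $\|\lambda_k\|+\operatorname{tr}Z_k\le L$.

(A.5) Each recovery succeeds with $\|x_{k+1}-x_k\|\le Lh_k$, and each correction satisfies $\|\tilde d_k\|\le Lu_k$.

Conditions (A.4) and (A.5) are the estimates that Robinson's constraint qualification makes available near a compact feasible set [11]. For example, a nearest feasible point is then an admissible recovery. When the algorithm stops, $x_k$ is an $\varepsilon$-KKT point in the sense that $Z_k\succeq0$, $h_k\le\varepsilon^2$, and

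$$\|Df(x_k)+Dg(x_k)^T\lambda_k+D\mathbf A(x_k)^*Z_k\|\le L\varepsilon,\qquad |\langle Z_k,\mathbf A(x_k)\rangle|\le L^2\varepsilon .$$

Assumption 4.1 is in force throughout this section. Lemmas 4.1–4.5 hold for both algorithms. In Lemmas 4.2–4.5 the iteration is understood not to be a free step.

**Lemma 4.1** *If (S.1) does not go to (S.5), then for $t\in[0,1]$,*

$$f(x_k+td_k)\le f_k-t\mu_k+Lt^2u_k, \tag{4.1}$$

$$h(x_k+td_k)\le(1-t)h_k+Lt^2u_k, \tag{4.2}$$

$$\mu_k\ge u_k/L-Lh_k. \tag{4.3}$$

*Proof* The constraints of (1.2) give $g+tDg\,d_k=(1-t)g$ and $\mathbf A+tD\mathbf A\,d_k\preceq(1-t)\mathbf A$ at $x_k$. So (4.1) and (4.2) follow from Taylor's formula. Multiplying the stationarity equation of (1.2) by $d_k$ and using complementarity, we obtain

$$\mu_k=d_k^TM_kd_k-\lambda_k^Tg(x_k)-\langle Z_k,\mathbf A(x_k)\rangle .$$

This gives (4.3), since $\langle Z_k,\mathbf A\rangle\le\lambda_1(\mathbf A)_+\operatorname{tr}Z_k$. □

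Call an iteration *tangential* if it enters the line search with $h_k\le u_k/(2L^2)$. By (4.3), (A.4) and the failure of the stopping test,

$$\begin{cases}u_k>\varepsilon^2\ \text{ and }\ \mu_k\ge u_k/(2L)&\text{in tangential iterations},\\ h_k\ge\varepsilon^2/(2L^2)&\text{in the other iterations}.\end{cases}\tag{4.4}$$

Let $\tau_k$ be the smallest of $h_{\max}$ and the values $h_j$ in the filter at the start of iteration $k$.

**Lemma 4.2** *Suppose the line search is entered with $\mu_k>0$ and $\tau_k>0$, and put*

$$T_k=\min\Big\{1,\ \frac{\mu_k}{2Lu_k},\ \frac{\beta\max\{h_k,\tau_k\}}{4Lu_k}\Big\}.$$

*If the iteration is $f$-type, then $t_k\ge T_k/2$. If (1.3) holds for $t=T_k/2$, then the iteration is $f$-type.*

*Proof* Let $0<t\le T_k$ and $x=x_k+td_k$. By (4.1), condition (2.2) holds. By (4.2), $h(x)\le\max\{h_k,\beta\tau_k/4\}$. If $h(x)\le h_k$, then $x$ is acceptable to the filter, because $x_k$ is acceptable and $f(x)<f_k$. Otherwise $x$ is acceptable because $h(x)<\beta\tau_k$. Thus $x$ passes the $f$-test whenever (1.3) holds.

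If (1.3) holds for some $t$, then $t>t_k^{\min}$ and (1.3) holds for all larger step sizes. Both claims follow, since $(T_k/2,T_k]$ contains a power of $2$. □

**Lemma 4.3** *Every line search is finite, and every $h$-type iteration has $h_k\ge c\varepsilon^{2\kappa}$. Hence $\tau_k\ge c\varepsilon^{2\kappa}$.*

*Proof* Assume inductively that $\tau_k>0$. If $h_k=0$, the iteration is tangential and (1.3) holds for all $t>0$, so it is $f$-type by Lemma 4.2. If $h_k>0$, then $t_k^{\min}>0$. So the line search is finite and $\tau_{k+1}>0$.

By (4.4), it remains to consider a tangential $h$-type iteration. There $T_k\ge ch_k/u_k$, and (1.3) fails for $t=T_k/2$. Therefore $\delta h_k^b\ge c(h_k/u_k)u_k^a$, that is,

$$h_k^{b-1}\ge cu_k^{a-1}\ge c\varepsilon^{2(a-1)}. \qquad\square$$

**Lemma 4.4** *Every $f$-type iteration satisfies $f_k-f_{k+1}\ge c\varepsilon^{2\max\{\kappa,\omega\}}$.*

*Proof* By (2.2), it suffices to bound $t_k\mu_k$. In a tangential iteration, Lemmas 4.2 and 4.3 give

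$$t_k\mu_k\ge c\min\{u_k,\tau_k\}\ge c\varepsilon^{2\kappa}.$$

Otherwise $u_k<2L^2h_k$, so $t_k\ge c\min\{1,\mu_k/h_k\}$. If $\mu_k\ge h_k$, then $t_k\mu_k\ge ch_k$. If $\mu_k<h_k$, then (1.3) yields

$$(t_k\mu_k)^{\frac{a+1}2}=t_k\mu_k^a\,(t_k/\mu_k)^{\frac{a-1}2}\ge c\,h_k^{\,b-\frac{a-1}2},$$

so $t_k\mu_k\ge ch_k^\omega$. The claim follows from $c\varepsilon^2\le h_k\le h_{\max}$. □

The objective can rise in an $h$-type iteration, and each rise has to be undone by $f$-type steps. The next lemma bounds the rise.

**Lemma 4.5** *In an $h$-type iteration, at least one of the following holds:*

(i) $f_{k+1}-f_k\le Ch_k$;

(ii) $a>b$, $h_k\ge c\varepsilon^{2a/b}$ *and* $f_{k+1}-f_k\le Ch_k^{b/a}$.

*Proof* For a recovery step, (i) follows from (A.1) and (A.5). For any other step, corrected or not, Lemma 4.1 and (A.5) give $f_{k+1}-f_k\le C(h_k+u_k)$. This is (i) unless the iteration is tangential.

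Suppose it is tangential and $f_{k+1}>f_k$. Then $t_k\ge1/(2L^2)$, by (4.1) and (4.4) for an uncorrected step, and because $t_k=1$ for a corrected one. Since (1.3) fails at $t_k$, we get $\varepsilon^2<u_k\le Ch_k^{b/a}$. This gives (i) if $a\le b$ and (ii) if $a>b$. □

**Theorem 4.6** *Under Assumption 4.1, Algorithm 3.1 stops after at most $C\Psi(\varepsilon)$ iterations.*

*Proof* Say that an $h$-type iteration has *level* $i\ge0$ if $\beta^{i+1}h_{\max}<h_k\le\beta^ih_{\max}$. Let $j<k$ both have level $i$. Then $h_k>\beta h_j$, so (2.1) forces $f_k<f_j-\gamma\beta^{i+1}h_{\max}$. By (A.2), level $i$ contains at most $C\beta^{-i}$ iterations. By Lemma 4.3, only the $O(\log(1/\varepsilon))$ levels with $\beta^i\ge c\varepsilon^{2\kappa}$ occur. So there are at most $C\varepsilon^{-2\kappa}$ $h$-type iterations.

Let $R$ be the sum of $(f_{k+1}-f_k)_+$ over these iterations. Case (i) of Lemma 4.5 contributes at most $C$ to $R$ on each level. Case (ii) contributes at most

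$$C\sum_{\beta^i\ge c\varepsilon^{2a/b}}\beta^{-i}\beta^{ib/a}\le C\varepsilon^{-2(a-b)/b}.$$

Hence $R\le C\log(1/\varepsilon)$ if $a\le b$, and $R\le C\varepsilon^{-2(a-b)/b}$ if $a>b$.

The $f$-type iterations together reduce $f$ by at most $2L+R$. By Lemma 4.4, their number is at most $C(1+R)\varepsilon^{-2\max\{\kappa,\omega\}}$. Finally, $\kappa=1\le\omega$ if $a\le b$, and $\omega<1<\kappa$ if $a>b$. This gives (1.4). □

**Theorem 4.7** *Suppose Assumption 4.1 holds.*

(i) *Algorithm 3.2 stops after at most $C\varepsilon^{-2}$ iterations.*

(ii) *Let Algorithm 3.2, run with $\varepsilon=0$, generate an infinite sequence $x_k\to x_*$. If $d_k$ is used for all large $k$ and $\|x_k+d_k-x_*\|=o(\|x_k-x_*\|)$, then $x_{k+1}=x_k+d_k$ for all large $k$.*

*Proof* (i) The constraints of (1.2) imply $h_k\le2L\|d_k\|$. So no free step occurs once $\xi\le\varepsilon^2/(2L)$, and there are $O(\log(1/\varepsilon))$ free steps. Each raises $f$ by at most $L\xi$, and these rises sum to at most $2L$.

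By (4.2), a free step deletes only entries with $\beta h_j\le L\xi^2$. Thus entries of level $i$ are deleted on at most $C(i+1)$ occasions. Between two such occasions, the argument of Theorem 4.6 with the margin $\gamma\sqrt{h_j}$ allows at most $C\beta^{-i/2}$ iterations of level $i$.

Since $\kappa=\omega=1$, there are $O(\varepsilon^{-1}\log(1/\varepsilon))$ $h$-type iterations. By Lemma 4.5,

$$R\le C\sum_{i\ge0}(i+1)\beta^{i/2}\le C .$$

Lemma 4.4 now bounds the number of $f$-type iterations by $C\varepsilon^{-2}$.

(ii) Part (i), applied for every $\varepsilon>0$, gives $\liminf\|d_k\|=0$. So infinitely many free steps occur and $\xi\to0$. By hypothesis $\|d_k\|/\|x_k-x_*\|\to1$. Hence a free step at a large index $k$ is followed by $\|d_{k+1}\|\le\|d_k\|/2$. By (4.2), step $k+1$ is then free as well, and the claim follows by induction. □

**Remark 4.8** Suppose every subproblem has multipliers as in (A.4). By Lemma 4.1, a fixed step size $t=c$ reduces the penalty function $f+2Lh$ by at least $c(u_k+h_k)$. This is the familiar $O(\varepsilon^{-2})$ bound for penalty methods (compare [5]). No first order method has a better dimension-free order, even without constraints [1].

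## 5 Worst-Case Examples

In this section $\varepsilon$ is sufficiently small and $M_k=I$. Our problems have the form

$$x=(y,z)\in\mathbb R^2,\qquad g(x)=z+\psi(y),\qquad f(x)=\phi(y)-\theta g(x),\qquad \mathbf A\equiv-1, \tag{5.1}$$

where $\theta\in\{0,1\}$. At a point with $g(x)=w$, the solution $d=(d_y,d_z)$ of (1.2) satisfies

$$d_y=-\frac{\phi'+\psi'w}{1+\psi'^2},\qquad d_z=-w-\psi'd_y,\qquad \mu=-\phi'd_y-\theta w, \tag{5.2}$$

$$g(x+td)=(1-t)w+\psi(y+td_y)-\psi(y)-t\psi'(y)d_y. \tag{5.3}$$

If corrections are used, they are the usual least-norm corrections

$$\tilde d=-\frac{g(x+d)}{1+\psi'(y)^2}\,(\psi'(y),1). \tag{5.4}$$

We construct $\phi$ and $\psi$ from left to right while following the algorithm. An iterate $(y,z)$ is a *node* $[s,w,v]$, with $s>0$ and $w\ge0$, if:

- $g=w$ and $f=v$ at this point;
- the functions have been fixed, and points have been examined, only on $(-\infty,y]$;
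- near $y$, $\psi$ is constant and $\phi(y+\zeta)=\phi(y)-s\zeta+\zeta^2/4$.

At a node, $d_y=s$ and $\mu=s^2-\theta w$.

To *join* two smooth functions $p_1,p_2$ across an interval of length $\ell$, we use $(1-\chi)p_1+\chi p_2$. Here $\chi$ is a fixed $C^\infty$ transition from $0$ to $1$, constant near the ends and rescaled to the interval. Suppose $p_1'',p_2''=O(1)$, and that $p_1-p_2=O(\ell^2)$ and $p_1'-p_2'=O(\ell)$ at one point of the interval. Then the product rule shows that the joined function has second derivative $O(1)$.

**Lemma 5.1** *Let $x$ be a node $[s,w,v]$ with $w=O(s^2)$. Starting at $y+s$, prescribe smooth $\phi,\psi$ up to additive constants, with first derivatives $O(s)$ at $y+s$ and second derivatives $O(1)$. Then the gap can be filled, with second derivatives $O(1)$, so that $x+d$ has any given values $g=O(s^2)$ and $f=v+O(s^2)$.*

*Proof* By (5.3), $g(x+d)=\psi(y+s)-\psi(y)$. So the given values determine the two additive constants, and they require changes of size $O(s^2)$ in $\phi$ and $\psi$. Join across $[y,y+s]$. □

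### 5.1 The Case $a>b$

The slow behaviour has two causes. Short steps are classed as $h$-type, so the filter collects entries with ever smaller $h$. An $h$-type unit step then lifts $f$ above these entries, and the iterates must descend again in very short steps.

Take $\theta=0$ and $\sigma=16\varepsilon$, and define $H,H_0,\Delta$ by

$$\delta H^b=\sigma^{2a},\qquad \delta H_0^b=(\sigma/8)^{2a},\qquad \Delta=4\sigma\sqrt H .$$

Both $H/\Delta$ and $\Delta/\sigma^2$ are constant multiples of a positive power of $\varepsilon$. Condition (1.3) fails for $t=1$ at the nodes $[\sigma,H,v]$ and $[\sigma/8,H_0,v]$.

**Lemma 5.2** *Let the current iterate be a node $[\sigma,H,v]$. Let $\rho\in[\sigma/4,\sigma/2]$ and $V=v-H+\eta\rho^2$. Suppose that:*

(a) *all entries have $h_j\le H$ and $f_j\ge v$;*

(b) *there is an entry $(\tau,\bar f)$ with $0<\tau\le H_0$ and $\bar f\le V-\Delta$;*

(c) *each entry has $h_j\ge\tau$ or $f_j\ge V+\sigma^2/2$.*

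*Then $\phi,\psi$ can be continued, with second derivatives $O(1)$, so that Algorithm 3.1 adds the entry $(H,v)$ and reaches a node $[\sigma,H,v-H]$ without recovery. This cycle is of one of two kinds.*

- *A **building** cycle adds further entries. They all have $f_j\ge V$ and the same $h_j=w$, where $c\sigma^{2\kappa}\le w<\beta\tau$. The last one has $f_j\le V+\Delta$.*
- *A **slow** cycle adds no further entry and has at least $c\sigma^{2-2\kappa}$ iterations.*

*Proof* *Choice of the data.* Let $t$ be one of the two powers of $2$ in $[4\beta\tau/\rho^2,16\beta\tau/\rho^2)$, and put

$$w=\frac{\beta\tau}{1+t},\qquad K=\frac{w}{t\rho^2}\in\Big[\frac1{32},\frac14\Big],\qquad Q=\frac{t\rho^{2a}}{\delta w^b}.$$

Note that $t\to0$ as $\varepsilon\to0$. Doubling $t$ at least doubles $Q$, so we can choose $t$ with $Q\le3/4$ or $Q\ge3/2$.

Place the origin of $y$ so that the current node lies at $-\sigma-\rho/4$. Define

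$$\psi=\psi_0+Ky^2\ \text{ on }[-\rho/4,\rho/2],\qquad \psi=\psi_0+H\ \text{ on }[3\rho/4,\rho].$$

Let $\phi=p_1$ on $[-\rho/4,0]$ and $\phi=p_2$ on $[\eta\rho/4,\rho]$, where

$$p_1(0)=V,\quad p_1'=-(1+\psi'^2)\rho-\psi'w,\qquad p_2(y)=v-H+\sigma(\rho-y)+(\rho-y)^2/4 .$$

Join across the two gaps. By Lemma 5.1, choose $\psi_0$ and fill $[-\sigma-\rho/4,-\rho/4]$ so that the unit step from the node has $g=w$.

On $[-\rho/4,\rho/2]$ we have $p_1'=-\rho(1+O(\sigma^2))$, so $0.9\rho\le-p_1'\le1.1\rho$. On the same interval $p_2\ge V$. Since $H=o(\rho^2)$, it follows that

$$\phi(y)\ge\max\{v,\ V-1.1\rho\,y_+\}\qquad\text{for }y\in[-\rho/4,\rho/2]. \tag{5.5}$$

We claim that the next iterates are the points $P_i$ with $g=w$ and

$$y_i=-\rho/4+it\rho,\qquad 0\le i\le\nu:=1/(4t).$$

Their objective values lie in $[V,V+\sigma^2/10]$. By (a), (c) and $w<\beta\tau$, they are acceptable to all old entries and to $(H,v)$. In particular $P_0$ passes the $h$-test.

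At $P_i$, formula (5.2) gives $d_y=\rho$ and $\mu=\rho^2(1+O(\sigma^2))$. Since $w<H_0$, condition (1.3) holds there for the unit step. Let $i<\nu$.

*The unit step is rejected.* Its objective value is at least $v-H+\sigma|y_i|$. The correction (5.4) changes $y$ by $O(\sigma^2|y_i|)$, so the corrected point has $f\ge v-H+0.9\sigma|y_i|$. On the other hand, $\mu\ge\rho^2-0.1\rho|y_i|$, and hence

$$\phi(y_i)-\eta\mu\le v-H+1.2\rho|y_i|\le v-H+0.6\sigma|y_i| .$$

Both points violate (2.2).

*Step sizes $s\in[2t,\frac12]$ are rejected.* By (5.3), the trial point has

$$g=(1-s)w+Ks^2\rho^2=w+ws(s/t-1)\ge(1+2t)w>\beta\tau .$$

If $1.1s\rho^2\le\Delta$, then $f\ge\bar f$ by (5.5), and the entry $(\tau,\bar f)$ rejects the point. Otherwise $g\ge Ks^2\rho^2\ge\Delta^2/(10\sigma^2)>H$ and $f\ge v$, so the entry $(H,v)$ rejects it.

*The step size $t$ is accepted.* It leads to $P_{i+1}$ and reduces $f$ by at least $0.9t\rho^2$. This exceeds both $\eta t\mu$ and $\gamma w$, since $t\rho^2\ge4w$. So $P_{i+1}$ satisfies (2.2) and is acceptable to the pairs of $P_0,\dots,P_i$. Also $t>\gamma w/\mu\ge t^{\min}$. Thus $P_{i+1}$ passes whichever test applies, and the claim is proved.

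*End of the cycle.* At $P_\nu$ we have $y=0$ and $\mu=\rho^2$. The unit step gives $g=H$ and $f=v-H=V-\eta\mu$. This value lies more than $\gamma H$ below all entries. So the step is $f$-type and ends at a node $[\sigma,H,v-H]$.

If $Q\le3/4$, all $\nu$ short steps are $h$-type. Since $t=w/(K\rho^2)$, we then have $w^{b-1}\ge c\sigma^{2(a-1)}$. The last entry has $f_j\le V+1.1t\rho^2\le V+18H\le V+\Delta$. This is a building cycle.

If $Q\ge3/2$, all short steps are $f$-type and $w\le C\sigma^{2\kappa}$. Then $\nu=K\rho^2/(4w)\ge c\sigma^{2-2\kappa}$. This is a slow cycle. □

**Lemma 5.3** *If $a>b$, there is a run of Algorithm 3.1 on a problem (5.1) with at least $c\Psi(\varepsilon)$ iterations, no recovery, $|f_k|\le2$ and $\phi'',\psi''=O(1)$.*

*Proof* The run consists of epochs. An epoch starts at a node $[\sigma/8,H_0,v_0+H]$, at which all existing entries have $h_j\le H$ and $f_j\ge v_0+\sigma^2$. The first epoch starts at $x_0$,​ with $v_0=0$.

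By Lemma 5.1, let the unit step lead to a node $[\sigma,H,v_0]$. This step is $h$-type and adds the entry $(H_0,v_0+H)$.

Now perform $\lfloor\eta\sigma^2/(16H)\rfloor$ cycles of Lemma 5.2. Begin with $(\tau,\bar f)=(H_0,v_0+H)$ and $V=v_0+\eta\sigma^2/8$. After each building cycle, let $(\tau,\bar f)$ be its last entry and increase $V$ by $2\Delta$. In each cycle, determine $\rho$ from $V=v-H+\eta\rho^2$.

We check the hypotheses. Each building cycle multiplies $\tau$ by less than $\beta$ and leaves $\tau\ge c\sigma^{2\kappa}$. So an epoch has $O(\log(1/\varepsilon))$ building cycles, and $V$ increases by less than $\eta\sigma^2/16$ in total. Consequently $\rho^2\in[\sigma^2/8,\sigma^2/4]$. Conditions (a) and (b) hold by construction. Condition (c) holds because entries of the present epoch have $h_j\ge\tau$, while older entries have $f_j\ge v_0+\sigma^2\ge V+\sigma^2/2$.

From the last node $[\sigma,H,v]$, an $h$-type unit step to $[\sigma/8,H_0,v-\sigma^2]$ starts the next epoch.

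Each epoch lowers $f$ by at most $2\sigma^2$ and contains at least $c\sigma^2/H$ slow cycles. So $\lfloor1/(2\sigma^2)\rfloor$ epochs take at least

$$c\,\sigma^{-2}\cdot\frac{\sigma^2}{H}\cdot\sigma^{2-2\kappa}\ \ge\ c\,\sigma^{-2\kappa-2(a-b)/b}\ \ge\ c\Psi(\varepsilon)$$

iterations. □

### 5.2 The Case $a\le b$

Here the switching condition admits $f$-type steps in which the two terms of $\mu=s^2-w$ almost cancel.

**Lemma 5.4** *The conclusion of Lemma 5.3 also holds if $a\le b$.*

*Proof* Take $\theta=1$ and $\sigma=2\varepsilon$. We first construct a *descent*. This is a sequence of $\nu_0$ $f$-type iterations from a node $[\sigma,w_0,v]$ to a node $[\sigma,w_0,v-D]$, valid whenever all entries have $\beta h_j>\sigma^2$. The numbers $w_0,D,\nu_0$ will be independent of $v$ and will satisfy

$$0\le w_0\le\sigma^2,\qquad 0<D\le\sigma^2,\qquad \nu_0/D\ge c\sigma^{-2\omega}. \tag{5.6}$$

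If $a=b$, take $w_0=0$, $D=\sigma^2$ and one unit step from Lemma 5.1.

If $a<b$, let $t$ be the least power of $2$ with $t^{a+1}>6^a\delta\sigma^{2(b-a)}$. Then $t\le1/8$ for small $\varepsilon$. Put

$$r_0=\frac{t}{4(1-\eta)},\qquad w_0=(1-r_0)\sigma^2,\qquad \nu=\frac1{4t}.$$

Place the node at $y_0=-2\sigma$. On $[-2\sigma,-5\sigma/4]$, keep $\psi$ constant and $\phi=y^2/4+\text{const}$. Steps of size $t$ then produce, for $0\le i\le\nu$,

$$y_i=-2\sigma(1-t/2)^i\le-7\sigma/4,\qquad w_i=(1-t)^iw_0,\qquad \mu_i=e_i-w_i,$$

where $e_i=y_i^2/4$. The difference $f_i-\mu_i$ does not depend on $i$. The ratio $r_i=\mu_i/e_i$ satisfies

$$r_i=1-(1-r_0)\Big(1-\frac{t^2}{(2-t)^2}\Big)^i\in[r_0,2r_0).$$

A step size $s\le\frac12$ stays in this interval and gives $f=f_i-s\mu_i+s^2e_i/4$. So (2.2) holds exactly when $s\le4(1-\eta)r_i$, and this bound lies in $[t,2t)$. Also $\mu_i\ge t\sigma^2/6$, so (1.3) holds for all $s\ge t$. Hence the step size $t$ is chosen whenever the unit step is rejected.

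Put the final node at $y_\nu/2$, with $g=w_0$ and $f=f_\nu-\eta\mu_\nu$. Use its defining formulas on all of $[-\sigma,y_\nu/2]$, with $\psi=\psi(y_0)+w_0$, and join across $[-5\sigma/4,-\sigma]$. The unit step from $y_\nu$ is then accepted.

For $i<\nu$, the objective value of the unit step exceeds $f_i-\eta\mu_i$ by at least

$$\tfrac\sigma2(y_\nu-y_i)-(\mu_i-\mu_\nu)\ \ge\ \sum_{j=i}^{\nu-1}\big(\tfrac t2-t^2\big)e_j>0 .$$

Here we used $\mu_j-\mu_{j+1}\le t\mu_j\le t^2e_j$. The correction (5.4) raises $f$ further, by $w_0$. So both points are rejected. Thus $\nu_0=\nu+1$ and $D=\mu_0-(1-\eta)\mu_\nu\in(0,t\sigma^2/2]$. This gives $\nu_0/D\ge1/(2t^2\sigma^2)$, which proves (5.6).

Next we construct an *ascent of size* $U=4^i\sigma^2$, where $\beta U>\sigma^2$. From $[\sigma,w_0,v]$, use Lemma 5.1 to take $i$ unit steps, each doubling the slope $s$ and reducing $f$ by the square of the old slope. Let $g=0$ at the intermediate nodes, and let the last node be

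$$[\sqrt U,\ U,\ v-(U-\sigma^2)/3].$$

These steps satisfy (1.3) and (2.2). At the last node $\mu=0$, so the next step is $h$-type. Let it lead to $[\sigma,w_0,v+p_UD]$, where $p_U=\lceil U/D\rceil$. Then $p_U$ descents return to the value $v$.

Fix an integer $q$ with $4^q\beta>1$. Use the sizes $U=4^{qj}\sigma^2$, $j\ge1$, that are less than $\min\{1/8,h_{\max}\}$. There are at least $c\log(1/\varepsilon)$ of them. Starting from $[\sigma,w_0,0]$, perform $N=\lfloor1/D\rfloor$ main descents. After the $k$-th, insert one ascent and its return for each size $U$ such that $p_U$ divides $k$.

All entries have $\beta h_j>\sigma^2$, so only the nodes with $g=U$ need to be checked against the filter. Let an earlier entry come from an ascent of size $U'$ that started at the value $v'\ge v$.

- If $U'>U$, then $U<\beta U'$.
- If $U'<U$, the new objective value is lower by at least $(U-U')/3\ge U'$.
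- If $U'=U$, it is lower by $v'-v\ge p_UD\ge U$.

Thus (2.1) holds in every case. The objective stays in $[-2,1]$. Each size contributes $\lfloor N/p_U\rfloor p_U\ge N/2$ descents. By (5.6), the run has at least $c\sigma^{-2\omega}\log(1/\varepsilon)$ iterations. □

### 5.3 The Lower Bounds

**Theorem 5.5** *Fix the parameters of Section 2. There are $L,c>0$ such that, for every sufficiently small $\varepsilon$, some $C^\infty$ problem (5.1) and starting point have the following property. Algorithm 3.1, with $M_k=I$ and with or without the correction (5.4), satisfies Assumption 4.1, never calls the recovery step, and takes at least $c\Psi(\varepsilon)$ iterations. Thus the order in Theorem 4.6 is exact.*

*Proof* Use Lemma 5.3 or Lemma 5.4, and join $\phi,\psi$ to constants across unit intervals at both ends. Their first and second derivatives are bounded independently of $\varepsilon$, which gives (A.1). Conditions (A.2) and (A.3) are clear.

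Since $\partial g/\partial z=1$, each subproblem is consistent, with $Z_k=0$ and bounded multiplier $\lambda_k=\theta-d_z$. This gives (A.4). Finally, (5.3) gives $\|\tilde d_k\|\le|g(x_k+d_k)|\le Cu_k$, which is (A.5). □

The slowness is not caused by the stopping rule: every iterate constructed has $\min_\lambda\|Df+\lambda Dg^T\|=|\phi'|/\sqrt{1+\psi'^2}>\varepsilon$.

The algorithm of [17] uses the model decrease $\Delta q=t\mu_k-\frac12t^2d_k^TM_kd_k$ in place of $t\mu_k$. It also uses the margin $\gamma h(x)$ in (2.1) and puts $x_0$ into the initial filter. These differences do not remove the exponent $4$.

**Proposition 5.6** *For every sufficiently small $\varepsilon$, there is a problem (5.1) on which Algorithm 3.1 of [17], with $M_k=I$, performs at least $c\varepsilon^{-4}$ iterations with $\|d_k\|>\varepsilon$. Conditions (A.1)–(A.4) of Assumption 4.1 hold with $L$ independent of $\varepsilon$, and no recovery occurs.*

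*Proof* Take $\theta=1$ and $\sigma=2\varepsilon$. Let $w\in(0,\sigma^2/2)$ solve $\sigma^2/2-w-w^2/2=2\delta w^2$. At a node $[\sigma,w,v]$, the unit step has $\Delta q=2\delta w^2>\delta h^2$.

Start at $[\sigma,w,0]$. By Lemma 5.1, let each unit step lead to another such node, with $f$ reduced by $\sigma^2$ in the first step and by $\Delta q$ in each later step. Every new point has $f<f_0-\gamma h$, so it is acceptable to the initial filter. Every step achieves at least the predicted reduction. Hence all steps are accepted as $f$-type steps. The run can be continued for $\lfloor1/(2\delta w^2)\rfloor\ge c\varepsilon^{-4}$ iterations with $|f_k|\le2$. The assumptions are verified as in Theorem 5.5. □

## 6 Conclusion

Under Assumption 4.1, the line search filter method has worst-case complexity $\Theta(\Psi(\varepsilon))$. The switching exponents determine this order. No choice of them matches a penalty method, and the range required by the local theory of [14] costs more than $\varepsilon^{-6}$. Algorithm 3.2 shows that a filter method can nevertheless attain $O(\varepsilon^{-2})$ while eventually accepting superlinearly convergent steps.

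In our examples, the third derivatives and the region visited grow as $\varepsilon\to0$. The exact orders under a uniform Lipschitz bound on the Hessians, or on a fixed bounded domain of fixed dimension, remain open.
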